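\documentclass[smallcondensed]{svjour3}
\usepackage{amsmath,amssymb}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{How the operator determines the rate of the parallel furthest-element
method for linear split feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rates of the furthest-element method for linear split problems}
\institute{}
\maketitle

\begin{abstract}
We study the parallel furthest-element method for split equilibrium problems in the
case of finitely many subspace constraints $Ax\in L_j$. We assume that the projection
of the starting point onto the solution set has Lagrange multipliers, so that the
averaged method has error $O(n^{-1/2})$. For a given operator $A$, the
furthest-element method keeps this rate on all such problems if and only if $A$ has
finite rank. It keeps the exponent $1/2$ if and only if the singular values of $A$
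decay faster than every exponential. If they decay more slowly than every exponential,
or do not tend to zero, we characterize the worst-case exponent over all finite
families of subspaces. It depends only on $\mu\|A\|_e^2$, where $\mu$ is the step size
and $\|A\|_e$ the essential norm. For all compact operators of this kind and all
admissible step sizes it is therefore one constant, which lies between $0.305$ and $4/11$.
\end{abstract}

\section{Introduction}
Suppose that $C\subset H_1$ and $Q\subset H_2$ are closed convex sets in real Hilbert
spaces and that $A:H_1\to H_2$ is a nonzero bounded linear operator. Given bifunctions
$f_1,\dots,f_N$ on $C$ and $F_1,\dots,F_M$ on $Q$, the split equilibrium problem
\cite{He,Hieu} asks for a point of
\[
\Omega=\Big\{x\in\bigcap_{i}EP(f_i,C):\ Ax\in\bigcap_{j}EP(F_j,Q)\Big\},
\]
where $EP(f,C)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. It contains the multiple-sets
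split feasibility problem \cite{CEKB}.

He \cite{He} handled several bifunctions by averaging their proximal steps. Hieu
\cite{Hieu} proposed to compute all candidates in parallel and keep the furthest one.
If $\bar z_n$ is the extragradient candidate for the $f_i$ that lies furthest from
$x_n$, and $T^F_r$ denotes the resolvent, that method continues with
\begin{equation}\label{hieu}
\begin{cases}
w_n^j=T_{r_n}^{F_j}(A\bar z_n),\quad j=1,\dots,M,\\
\bar w_n=\text{the element } w_n^j \text{ furthest from }A\bar z_n,\\
x_{n+1}=P_C\big(\bar z_n+\mu A^*(\bar w_n-A\bar z_n)\big),
\end{cases}
\end{equation}
where $\inf r_n>0$ and $0<\mu<2/\|A\|^2$. Weak convergence is proved in \cite{Hieu},
without a rate. In applications $A$ is usually fixed by the model while the constraints
vary. So we ask: for which operators is the furthest element as good as the average,
and how much is lost for the others?

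We answer this for linear constraints. Let $L_1,\dots,L_M$ be closed subspaces of $H_2$
and let $Q_j$ be the orthogonal projection onto $L_j^\perp$. Take $C=H_1$, $Q=H_2$,
$f_i=0$ and $F_j(u,v)=R\,(\operatorname{dist}(v,L_j)-\operatorname{dist}(u,L_j))$.
These bifunctions satisfy the hypotheses of \cite{Hieu}, and $T_r^{F_j}u=u-Q_ju$
whenever $\|Q_ju\|\le rR$. Put $x^\dagger=P_\Omega x_0$. If
$R\inf r_n\ge\|A\|\|x_0-x^\dagger\|$, then \eqref{hieu} becomes
\begin{equation}\label{alg}
x_{n+1}=x_n-\mu A^*Q_{j_n}Ax_n,\qquad \|Q_{j_n}Ax_n\|=\max_j\|Q_jAx_n\|,
\end{equation}
because $\|x_n-x^\dagger\|$ does not increase. To speak of rates we impose the usual
source condition, the existence of Lagrange multipliers for $x^\dagger$:
\begin{equation}\label{source}
x_0-x^\dagger=\sum_{j=1}^MA^*y_j,\qquad y_j\in L_j^\perp,\qquad b_0:=\sum_j\|y_j\|.
\end{equation}
An \emph{instance} for $(A,\mu)$ is a finite family of subspaces together with such a
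point $x_0$. The averaged method multiplies the error by $I-\mu S/M$, where
$S=\sum_jA^*Q_jA$. Since \eqref{source} says that $x_0-x^\dagger$ is in the range of
$S^{1/2}$, the spectral theorem gives it the rate $O(n^{-1/2})$ on every instance.

The closest earlier work concerns $A=I$. For $\mu=1$, \eqref{alg} is the method of
remotest projections. Borodin and Kopeck\'a \cite{BK} viewed it as matching pursuit and
asked whether finitely many subspaces allow a better rate. Three subspaces are studied
in \cite{BB}, and cyclic projections have the rate $O(n^{-1/2})$ \cite{RZ}. For matching
pursuit with arbitrary dictionaries, the exponent $1/6$ of DeVore and Temlyakov
\cite{DT} was raised to $0.182\ldots$ by Sil'nichenko \cite{Sil}. Klusowski and Siegel
\cite{KS}, building on \cite{LT,Liv}, proved this value sharp. For step sizes below $1$
the known guarantees improve, and tend to $0.305\ldots$ as the step size tends to zero
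\cite{NT,KS}. These arguments use no property of $A$ beyond its norm.

Here we show that the rate is governed by the tail of the singular values
$\sigma_k=\sigma_k(A)=\inf\{\|A-K\|:\operatorname{rank}K<k\}$. Put
\[
\nu(n)=\#\{k\ge1:\ \mu\sigma_k^2e^{-k}\ge1/n\},\qquad \|A\|_e=\lim_{k\to\infty}\sigma_k .
\]
Theorem \ref{T1} bounds the loss $\max_{i\le n}\sqrt i\,\|x_i-x^\dagger\|$ by
$b_0e^{O(1+\nu(n))}$, for fixed $M$ and $\mu\|A\|^2$. It also shows that, for each compact
$A$ of infinite rank, two subspaces already cause a loss $e^{c\nu(n)}$. Theorem \ref{T2}
shows that if $\sigma_k^{1/k}\to1$, then the worst-case exponent over all instances is
$\alpha_*(\mu\|A\|_e^2)$. The function $\alpha_*$ is defined by an extremal problem and
is evaluated on $[1,2)$. Three examples show the range of behaviour.
\begin{itemize}
\item For Gaussian blur on the circle, $\log(1/\sigma_k)$ has order $k^2$, and the worst
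loss is $\exp(\Theta(\sqrt{\log n}))$.
\item For integration on $L^2(0,1)$, the exponent is $\alpha_*(0)\in(0.305,4/11]$ for
every admissible $\mu$.
\item For the identity of $\ell^2$, it is $\alpha_*(\mu)$, which equals $0.182\ldots$ at
$\mu=1$ and tends to $0$ as $\mu\to2$.
\end{itemize}

Section \ref{pre} contains the basic estimates and the extremal problem. The two
theorems and their consequences are proved in Section \ref{main}.

\section{Preliminaries}\label{pre}
In all lemmas and proofs we replace $A$ by $\sqrt\mu A$ and $x_n$ by $x_n-x^\dagger$.
Thus $\mu=1$ and $x^\dagger=0$. From now on $C,c$ are positive constants that may change
from line to line. Ties in \eqref{alg} may be broken arbitrarily. We write
\begin{gather*}
\kappa_0=2-\|A\|^2,\qquad p(x)=\max_j\|Q_jAx\|,\qquad \rho_n=p(x_n),\\
v_n=x_n-x_{n+1},\qquad E_n=\|x_n\|^2,\qquad b_n=b_0+\sum_{i<n}\rho_i .
\end{gather*}
The first lemma is the argument of \cite{DT} in our notation.

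\begin{lemma}\label{basic}
For every instance and every $y\in H_1$:
\begin{itemize}
\item[\rm i.] $E_n-E_{n+1}=2\rho_n^2-\|v_n\|^2\ge\kappa_0\rho_n^2$ and $\rho_{n+1}\le3\rho_n$.
\item[\rm ii.] $|\ip{x_n-x_m}{y}|\le|b_n-b_m|\,p(y)$ and $|\ip{x_n}{y}|\le b_np(y)$.
\item[\rm iii.] $E_n\le b_n^2/(\kappa_0n)$, the sequence $E_nb_n^{\kappa_0}$ is
nonincreasing, and $b_n\le(1+\kappa_0^{-1}\sqrt{n/m})\,b_m$ for $1\le m\le n$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts i and ii follow from $\ip{v_n}{y}=\ip{Q_{j_n}Ax_n}{Q_{j_n}Ay}$,
$\|v_n\|\le\|A\|\rho_n$ and \eqref{source}. They give $E_n\le b_n\rho_n$. Hence
$a_n=E_n/b_n^2$ satisfies $a_{n+1}\le a_n(1-\kappa_0a_n)$, so $a_n\le1/(\kappa_0n)$. Also
$E_{n+1}\le E_n(1-\kappa_0\rho_n/b_n)\le E_n(b_n/b_{n+1})^{\kappa_0}$. Finally,
$b_n-b_m\le(nE_m/\kappa_0)^{1/2}$ by the Cauchy--Schwarz inequality. \qed
\end{proof}

\begin{lemma}\label{twoscale}
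Let $P$ be an orthogonal projection in $H_1$, $\ell\ge1$ and $H>0$. Assume that
$\|Px\|\le\sqrt\ell\,p(Px)$ for all $x$, and that $p(x_i-Px_i)\le H$ for $m\le i<n$.
Then, with constants depending only on a lower bound for $\kappa_0$,
\begin{align}
\|Px_n\|&\le e^{-c(n-m)/\ell}\|Px_m\|+C\sqrt\ell\,H,\label{tsa}\\
b_n-b_m&\le C\big(\sqrt\ell\,\|Px_m\|+(\ell+n-m)H\big).\label{tsb}
\end{align}
\end{lemma}
\begin{proof}
Put $a_i=\|Px_i\|$, so that $a_i\le\sqrt\ell(\rho_i+H)$. Since
$\ip{Px_i}{v_i}\ge\rho_i^2-H\rho_i$,
\[
a_{i+1}^2\le a_i^2-\kappa_0\rho_i^2+2H\rho_i\le a_i^2-c(\rho_i+H)^2+CH^2 .
\]
Thus $a_{i+1}^2\le(1-c/\ell)a_i^2+CH^2$, which gives \eqref{tsa}. The number
$F_i=(a_i^2+\ell H^2)^{1/2}$ lies between $\sqrt\ell H$ and $\sqrt{2\ell}(\rho_i+H)$. Hence
\[
F_{i+1}-F_i\le\frac{F_{i+1}^2-F_i^2}{2F_i}\le\ell^{-1/2}(-c\rho_i+CH),
\]
and summation gives \eqref{tsb}. \qed
\end{proof}

Our examples have the following form. Vectors $\omega_i\in H_2$ are divided into $M$
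classes, each of them orthonormal, and $L_j$ is the orthogonal complement of the $j$th
class. Put $d_i=A^*\omega_i$. Then \eqref{alg} selects a class maximizing
$\sum\ip{x}{d_i}^2$ and subtracts $\sum\ip{x}{d_i}d_i$, both sums being over that class.
We call $|\ip{x}{d_i}|$ the \emph{score} of $d_i$ at $x$. Any finite combination $x_0$ of
the $d_i$ satisfies \eqref{source} with $x^\dagger=0$. The next lemma, a simple converse
to eigenvalue interlacing (cf.\ \cite{FP}), realizes prescribed vectors $d_i$.

\begin{lemma}\label{embed}
Let $A$ be compact of infinite rank. Let $(d_i)$ be a sequence in a Hilbert space such
that $Bx=(\ip{x}{d_i})_i$ is a compact operator into $\ell^2$, $B^*$ is injective, and
$\sigma_k(B)\le\sigma_{2k}(A)$ for all $k$. Then there is an orthonormal sequence
$(\omega_i)$ in $H_2$ such that $d_i\mapsto A^*\omega_i$ extends to a linear isometry.
\end{lemma}
\begin{proof}
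Let $\psi_k$ be orthonormal eigenvectors of $AA^*$ for the eigenvalues $\sigma_k(A)^2$.
Choose distinct odd indices $k'$ with $\sigma_{k'}(A)\le\sigma_k(B)$. The span of
$\psi_{2k},\psi_{k'}$ contains a unit vector $\psi_k'$ with $\|A^*\psi_k'\|=\sigma_k(B)$.
Let $V$ be the isometry sending an ordered orthonormal eigenbasis of $BB^*$ to
$(\psi_k')$. Then $V^*AA^*V=BB^*$. Take for $(\omega_i)$ the image of the standard basis
under $V$. \qed
\end{proof}

\begin{definition}
Let $0\le s<2$ and $\kappa=2-s$. A number $\gamma>0$ is \emph{$s$-admissible} if there is
an even positive definite function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=1$ such that
\[
k(a)=a^{-\gamma/2}\phi(\log a)\quad(a>0),\qquad k(0)=0,
\]
is Lipschitz on $[0,\infty)$ with constant $\gamma/\kappa$. Let $\gamma_*(s)$ be the
infimum of these numbers, and put
\[
\alpha_*(s)=\frac{\gamma_*(s)}{2\gamma_*(s)+4}.
\]
\end{definition}
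For a pair $(\gamma,\phi)$ we write $\beta=1+\gamma/2$ and
\[
D(u)=-k'(e^u)=e^{-\beta u}\big(\tfrac\gamma2\phi(u)-\phi'(u)\big).
\]
The function $(\cosh u)^{-t}$ is positive definite for every $t>0$. This follows from
the formula $\Gamma(t)(a+b)^{-t}=\int_0^\infty e^{-ra}e^{-rb}r^{t-1}dr$.

The equation in the next lemma is the one given by Sil'nichenko's method \cite{Sil,KS}.

\begin{lemma}\label{values}
Put $\psi(\gamma)=\frac{2+\gamma}{1+\gamma}(1+\gamma)^{1/(2+\gamma)}-1$. The equation
$\gamma\psi(\gamma)=2-s$ has a unique positive root $\gamma_0(s)$, and
$\gamma_0(s)\le\gamma_*(s)\le16/3$. If $1\le s<2$, then $\gamma_*(s)=\gamma_0(s)$.
In particular $\alpha_*(s)\le4/11$, $\alpha_*(0)>0.305$ and $\alpha_*(1)=0.182\ldots$
\end{lemma}
\begin{proof}
We have $\psi(\gamma)=\min_{a>0}(a^{-\gamma-1}+a-1)$, attained at $\lambda=e^{u_0}$ with
$u_0=\log(1+\gamma)/(2+\gamma)$. Therefore
\[
\lambda^{-1}(\gamma\psi)'=1-e^{-u_0}+\frac{1-\gamma u_0}{1+\gamma}
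\ge\frac1{1+\gamma}-\frac{u_0^2}2>0 .
\]
Also $\gamma\psi\ge\gamma u_0\to\infty$, so the root exists and is unique.

Evenness of $\phi$ means $k(a)=a^{-\gamma}k(1/a)$. For an admissible $\gamma$ and
$L=\gamma/\kappa$ this gives $1\le k(\lambda)+L(\lambda-1)\le L\psi(\gamma)$. Hence
$\gamma\ge\gamma_0(s)$. Substitution shows that $\gamma_0(0)>3.13$ and
$1.15<\gamma_0(1)<1.153$.

Next take $\gamma=16/3$, $t=11/8$ and $\phi(u)=\cosh(\gamma u/2)^{-t}$. With
$T=\tanh(\gamma u/2)$ we get $2D/\gamma=(1-T)^t(1+tT)$. This lies between
$-2^t(t-1)>-1$ and $1$. So $16/3$ is $s$-admissible for every $s$.

Finally let $s\ge1$, $\gamma=\gamma_0(s)<1.2$ and $L=\gamma/\kappa=1/\psi(\gamma)$. Put
$k(a)=La$ on $[0,1/\lambda]$ and $k(a)=1-L(a-1)$ on $[1,\lambda]$, and extend by
$k(a)=a^{-\gamma}k(1/a)$. This function is $C^1$ except at $1$. On $[1/\lambda,1]$ it is
concave, with slope falling from $L$ to $L-\gamma\ge-L$. On $[\lambda,\infty)$ its slope
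lies in $[-L,0]$. So it is $L$-Lipschitz. The corresponding $\phi$ satisfies
\[
\beta^2\phi-\phi''=(2L-\gamma)\delta_0+(1+\gamma)(1+L)e^{\gamma|u|/2}\mathbf 1_{|u|<u_0}
\]
as distributions, whence
\[
(\beta^2+\xi^2)\hat\phi(\xi)=L\Big(s+2\lambda\log(1+\gamma)
\int_0^1e^{\gamma u_0t/2}\cos(\xi u_0t)\,dt\Big).
\]
Since $u_0\le1/e$ and $\sin z/z\ge-0.22$, the integral is at least $-0.35$, while
$2\lambda\log(1+\gamma)<2.3$. Thus $\hat\phi>0$ and $\gamma$ is $s$-admissible. \qed
\end{proof}

\begin{lemma}\label{smooth}
Let $\gamma>\gamma_*(s)$. There are $\theta>0$ and an even positive definite
$\phi\in C_c^\infty(\mathbb R)$ with $\phi(0)=1$ such that, for all $u$,
\[
|D(u)|\le(1-\theta)\frac\gamma\kappa\quad\text{if }s>0,\qquad
|D(u)|\le\frac\gamma2-\theta\min\{u^2,1\}\quad\text{if }s=0 .
\]
\end{lemma}
\begin{proof}
We first obtain the inequalities without smoothness or compact support. Take an
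admissible $\gamma_1<\gamma$, with associated $\phi_1,k_1,\beta_1$. Put
\[
\lambda=1+\frac{\gamma+\gamma_1}2,\quad t=\frac{\gamma-\gamma_1}{2\lambda},\quad
T=\tanh\lambda u,\quad\phi(u)=\phi_1(u)(\cosh\lambda u)^{-t}.
\]
Then $k=k_1(1-T)^t$. With $q=\beta_1/(2\lambda)$, the arithmetic--geometric mean
inequality gives
\[
e^{-\beta_1u}(1+T)=(1-T)^q(1+T)^{1-q}\le1+\frac{\gamma T}{2\lambda}.
\]
Using $|\phi_1|\le1$ and $(1-T)^t\le1-tT$, we obtain almost everywhere
\[
|D|\le(1-T)^t\Big(\frac{\gamma_1}\kappa+t\lambda+\frac{\gamma tT}2\Big)
\le(1+t)\gamma_1\Big(\frac1\kappa-\frac12\Big)+\frac\gamma2(1-t^2T^2).
\]
Since $(1+t)\gamma_1<\gamma$, the required inequality holds in both cases.

Now let $\phi_\varepsilon$ be the convolution of $\phi$ with the centred Gaussian density
$g_\varepsilon$ of variance $\varepsilon$, normalized by $\phi_\varepsilon(0)=1$. Fix an
even positive definite $\chi\in C_c^\infty$ with $\chi(0)=1$, and put
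$\tilde\phi(u)=\phi_\varepsilon(u)\chi(u/U)$. This function is positive definite. Since
$e^{-\beta u}\phi(u)=k(e^u)/e^u$ is bounded,
\begin{equation}\label{Dtilde}
\tilde D(u)=\chi(u/U)\,(g_\varepsilon*D)(u)+o(1)
\end{equation}
uniformly in $u$, as $\varepsilon\to0$ and $U\to\infty$. This settles the case $s>0$.

Let $s=0$. The inequalities $D(\pm u)\le\gamma/2$ read
\[
\tfrac\gamma2(\phi-e^{\beta u})\le\phi'\le\tfrac\gamma2(e^{-\beta u}-\phi).
\]
They give first $\phi=1+O(u^2)$ and then $\phi'=-\beta\gamma u/2+O(u^2)$. So the spectral
measure $\mathfrak m$ of $\phi$ has second moment $\beta\gamma/2$, and
\[
\Theta(u):=\phi'(u)-\phi''(0)u=\int\xi(\xi u-\sin\xi u)\,d\mathfrak m(\xi)=O(u^2).
\]
It follows that, with $a_0=\beta\gamma(2\beta+\gamma)/8$,
\begin{equation}\label{near0}
\gamma/2-D(u)=a_0u^2+\Theta(u)+O(|u|^3).
\end{equation}
The left side is at least $cu^2$ near $0$, and $\Theta$ is odd. Hence
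$|\Theta(u)|\le a_1u^2$ near $0$, for some $a_1<a_0$.

Gaussian damping followed by normalization strictly lowers the second moment of
$\mathfrak m$, because $\phi$ is not a cosine. So we can choose $U=U(\varepsilon)$ with
$\tilde\phi''(0)=\phi''(0)$, and $U\to\infty$ as $\varepsilon\to0$. For each $u$ the
integrand defining $\Theta$ has constant sign. Therefore
$|\tilde\Theta(u)|\le(1+o(1))|\Theta(u)|+O(|u|^3)$, where the last term is uniform in
small $\varepsilon$. Thus \eqref{near0} holds uniformly for $\tilde\phi$. It gives
$0<\tilde D(u)\le\gamma/2-cu^2$ on a neighbourhood of $0$ that does not depend on small
$\varepsilon$. Outside this neighbourhood we use \eqref{Dtilde}. \qed
\end{proof}

\section{Main results}\label{main}
Throughout this section $0<\mu<2/\|A\|^2$. We first measure the loss against the rate
$n^{-1/2}$. The example in part ii imitates the growth of pivots in Gaussian
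elimination \cite{Wil}.

\begin{theorem}[Loss against averaging]\label{T1}
\begin{itemize}
\item[\rm i.] There is a constant $K$, depending only on $M$ and $\mu\|A\|^2$, such that
every instance with $M$ subspaces satisfies
\[
\|x_n-x^\dagger\|\le K^{1+\nu(n)}\frac{b_0}{\sqrt{\mu n}}\qquad(n\ge1).
\]
\item[\rm ii.] There is an absolute constant $c>0$ with the following property. If $A$ is
compact of infinite rank, then some instance with $M=2$ satisfies
\[
\max_{i\le n}\sqrt i\,\|x_i-x^\dagger\|\ge e^{c\nu(n)}\qquad\text{for all large }n .
\]
\end{itemize}
\end{theorem}
\begin{proof}
There are four claims. In the first two, constants depend only on $M$ and $\kappa_0$.

\smallskip\noindent\textbf{Claim 1.} \emph{If $1\le m\le n$ and $S=\sum_jA^*Q_jA$ has no
spectrum in $(1/n,1/m)$, then $b_n\le Cb_m$.}

We have $p(x)^2\le\ip{Sx}{x}\le Mp(x)^2$. So the spectral projection $P$ of $S$ for
$[1/m,\infty)$ satisfies the first hypothesis of Lemma \ref{twoscale} with $\ell=Mm$.
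For $g=x_i-Px_i$, Lemma \ref{basic}.ii gives
\[
\ip{Sg}{g}=\ip{x_i}{Sg}\le b_i\ip{S^3g}{g}^{1/2}\le\frac{b_i}n\ip{Sg}{g}^{1/2}.
\]
Thus $p(g)\le b_i/n$. By \eqref{tsb} and Lemma \ref{basic}.iii, there is $C_1\ge1$ with
\[
b_{n'}\le C_1b_m+C_1\frac{n'}nb_{n'}\qquad(m\le n'\le n).
\]
Hence $b_{n'}\le2C_1b_m$ for $n'=\max\{m,\lfloor n/(2C_1)\rfloor\}$. Since $n/n'\le4C_1$,
Lemma \ref{basic}.iii gives $b_n\le Cb_{n'}$.

\smallskip\noindent\textbf{Claim 2.} \emph{Part i holds.}

Let $k=\nu(n)+1$, so that $\sigma_k^2<e^k/n$, and put
$m=\max\{1,\lfloor n/(Me^k)\rfloor\}$. Since $S\le MA^*A$, the min--max principle shows
that $(1,m)$ contains at most $k-1$ reciprocals of spectral values of $S$. Cut $[1,m]$ at
the integers adjacent to them. This produces at most $2k$ intervals, each of which has
length one or is covered by Claim 1. So $b_m\le C^kb_1\le3C^kb_0$. As $n/m\le2Me^k$,
Lemma \ref{basic}.iii gives $b_n\le C^kb_0$ and then part i.

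\smallskip
For part ii fix a large absolute constant $\Lambda$. The constants below do not depend
on $\Lambda$. Put $\tau_k=\Lambda^{-k}\sigma_{2k}$. In $\ell^2$, with basis
$(e_k)_{k\ge1}$ and coordinates $x(k)$, define
\[
d_0=\tfrac35\tau_1e_1,\qquad
d_k=\tau_ke_k-\tfrac35\tau_{k+1}e_{k+1}-\tfrac35\tau_{k+3}e_{k+3}\quad(k\ge1).
\]
The two classes are the even and the odd indices, and $x_0=\tau_1e_1$.

The operator $Bx=(\ip{x}{d_k})_{k\ge0}$ satisfies $\|Bx\|\le3\|(\tau_kx(k))_k\|$. Hence
$\sigma_k(B)\le3\tau_k\le\sigma_{2k}$ and $\|B\|^2\le0.1$. Suppose $\sum y_kd_k=0$. Then
$y_1=-\frac35y_0$, $y_2=\frac35y_1$, $y_3=\frac35y_2$, and $y_k=\frac35(y_{k-1}+y_{k-3})$
for $k\ge4$. Such a sequence belongs to $\ell^2$ only if it vanishes. So $B^*$ is
injective, and by Lemma \ref{embed} we may work with $B$ in place of $A$.

Divide time into consecutive stages $m=1,2,\dots$ of lengths
$T_m=\lceil(\tau_m\tau_{m+1})^{-1}\rceil$. Write $x_{<m}$, $x_{\le m}$, $x_{>m}$ for the
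coordinate truncations of $x$. If $x$ is the iterate at the start of stage $m$, put
\[
u^m=\big(x(m+k)/\tau_{m+k}\big)_{k\ge0},\qquad U_m=\|u^m\|.
\]
Let $\mathcal Tu=(u_1+\frac35u_0,\ u_2,\ u_3+\frac35u_0,\ u_4,\ u_5,\dots)$.

\smallskip\noindent\textbf{Claim 3.} \emph{If $\|x_{<m}\|\le\Lambda^{-1/2}\tau_mU_m$ at the
start of stage $m$, then $\|x_{\le m}\|\le C\Lambda^{-1}\tau_{m+1}U_m$ at its end, and}
\begin{equation}\label{pert}
\|u^{m+1}-\mathcal Tu^m\|\le C\Lambda^{-1/4}U_m .
\end{equation}

If $x=x_{\le m}$, back substitution gives $\tau_k|x(k)|\le3^{m-k}p(x)$, so
$\|x\|\le2p(x)/\tau_m$. Let $\Sigma$ be the sum of the $\rho_i$ over the stage. Then
Lemma \ref{twoscale} applies throughout the stage with
\[
Px=x_{\le m},\qquad\ell=4\tau_m^{-2},\qquad H=3\tau_{m+1}^2(U_m+3\Sigma).
\]
By \eqref{tsb}, $\Sigma\le CU_m+C\Lambda^{-1}(U_m+\Sigma)$. Thus $\Sigma\le CU_m$,
$H\le C\tau_{m+1}^2U_m$ and $T_mH\le CU_m/\Lambda$. Put $q=\tau_m/\tau_{m+1}\ge\Lambda$.
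By \eqref{tsa}, at the end of the stage
$\|x_{\le m}\|\le C(qe^{-cq}+q^{-1})\tau_{m+1}U_m$. This is the first assertion.

Consider a step of the stage, $x\mapsto x-B^*w$ with $w=Q_jBx$. If the selected class
contains $m$, let $\xi=Q_jB(x_{<m}+x_{>m})$. Then $B^*(w-\xi)=\tau_mx(m)d_m$ and
$\ip{Bx_{<m}}{\xi}\ge\|\xi\|^2-H\|\xi\|$. Otherwise let $\xi=w$. In that case
$\|Q_jBe_m\|\le0.85\tau_m$, and the furthest-element rule gives
$\|\xi\|\ge|\ip{x}{d_m}|\ge\tau_m|x(m)|-H$. So in both cases
\[
\ip{Bx_{<m}}{\xi}\ge0.15\|\xi\|^2-2H\|\xi\|,\qquad\|\xi\|\le p(x)+H .
\]
Since $(d_m)_{<m}=0$ and $\|B\|^2\le0.1$, the step increases $\|x_{<m}\|^2$ by at most
$-0.1\|\xi\|^2+40H^2$.

By the Cauchy--Schwarz inequality, the sum of $\|\xi\|$ over the first
$\lceil\Lambda^{1/2}\tau_m^{-2}\rceil$ steps is therefore at most $C\Lambda^{-1/4}U_m$.
After these steps, \eqref{tsa} gives $\sqrt\ell\|x_{\le m}\|\le CU_m/\Lambda$. By
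\eqref{tsb}, the sum over the remaining steps is at most $CU_m/\Lambda$.

So, up to an error of norm $C\Lambda^{-1/4}U_m$, the stage changes the sequence
$(x(m+k)/\tau_{m+k})_{k\ge0}$ by a multiple of $(1,-\frac35,0,-\frac35,0,\dots)$. At the
end of the stage its first entry is $O(U_m/\Lambda)$. This determines the multiple up to
the same error and proves \eqref{pert}.

\smallskip\noindent\textbf{Claim 4.} \emph{Part ii holds.}

The operator $\mathcal T$ is block triangular. Its diagonal blocks are a backward shift
and a $3\times3$ matrix with characteristic polynomial $t^3-\frac35t^2-\frac35$. This
polynomial has one real root $G>1$ and two roots of modulus less than $1$. The eigenvector
$\pi$ for $G$ has $\pi_0\ne0$. The left eigenvector is $(G^{-k})_{k\ge0}$, which does not
annihilate $u^1=(1,0,\dots)$.

Fix $1<G_1<G_2<G$. Write $u^m=a_m\pi+\tilde u^m$ with $\tilde u^m$ in the complementary
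invariant subspace. Give that subspace an equivalent norm $\|\cdot\|'$ in which
$\mathcal T$ has norm at most $G_1$, and put $t_m=\|\tilde u^m\|'/|a_m|$. If $t_m\le t_1$
and $\Lambda$ is large, \eqref{pert} yields
\[
|a_{m+1}|\ge G_2|a_m|,\qquad t_{m+1}\le\frac{G_1}{G_2}t_m+C\Lambda^{-1/4}\le t_1 .
\]
In particular $U_{m+1}\ge cU_m$, so the hypothesis of Claim 3 passes to stage $m+1$. By
induction $U_m\ge cG_2^m$ for all $m$. For large $m$ we have $t_m\le C\Lambda^{-1/4}$.
Hence, at the start of stage $m$, $|x(m)|\ge c\tau_mU_m$ and $\|x\|\le2\tau_mU_m$.

By Lemma \ref{basic}.i, the next $i$ steps change $x(m)$ by at most $C\sqrt i\,\tau_m^2U_m$.
Take for $i$ a small fixed multiple of $\tau_m^{-2}$, rounded down. The earlier stages have
total length at most $C\tau_m^{-2}/\Lambda$. We obtain a time $n_m\le\tau_m^{-2}$ with
$\sqrt{n_m}\|x_{n_m}\|\ge cG_2^m$.

Fix an integer $J\ge2\log\Lambda$, and let $m=\lfloor\nu(n)/J\rfloor$. Then
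$\tau_m^2\ge e^{-Jm}\sigma_{Jm}^2\ge1/n$, so $n_m\le n$. Since $\nu(n)\to\infty$, part ii
follows. \qed
\end{proof}

To find the exact exponent we need to replace the norm in Lemma \ref{basic}.i by the
essential norm. This uses the finiteness of the family. The proof passes to a weak limit
of covariances, in the spirit of defect measures \cite{Ger}.

\begin{lemma}\label{ess}
Let $s=\|A\|_e^2$. For every instance and every $\eta>0$ there is $C$ such that
\[
(2-s-2\eta)\sum_{i\ge n}\rho_i^2\le E_n+C\rho_n^2\qquad(n\ge0).
\]
\end{lemma}
\begin{proof}
The spectral projection $P$ of $A^*A$ for $(s+\eta,\infty)$ has finite rank, and
$\|v_i\|^2\le(s+\eta)\rho_i^2+\|Pv_i\|^2$. By Lemma \ref{basic}.i it suffices to prove
\begin{equation}\label{top}
\sum_{i\ge n}\|Pv_i\|^2\le\eta\sum_{i\ge n}\rho_i^2+C\rho_n^2 .
\end{equation}

Let $Bx=(Q_jAx)_{j\le M}$, let $\mathcal R\subset H_2^M$ be the closure of its range, and
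let $\Pi_j$ be the coordinate projections of $H_2^M$. For a word $J=(J_0,\dots,J_{T-1})$
in $\{1,\dots,M\}$ and for $z\in\mathcal R$, define recursively
\[
w_i^J=\Pi_{J_i}\Big(z-B\sum_{t<i}v_t^J\Big),\qquad v_i^J=B^*w_i^J .
\]
These vectors are linear in $z$. With sums over $i<T$,
\[
\sum\ip{w_i^J}{z}=\sum\|w_i^J\|^2-\frac12\sum\|v_i^J\|^2+\frac12\Big\|\sum v_i^J\Big\|^2
\ge\frac{\kappa_0}2\sum\|w_i^J\|^2 .
\]
Hence $\sum\|v_i^J\|^2\le CT\|z\|^2$. If $z=Bx$, the computation in Lemma \ref{basic}.i
gives instead $\sum\|v_i^J\|^2\le C\|x\|^2$. By linearity,
\begin{equation}\label{tikh}
\sum_{i<T}\|Pv_i^J\|^2\le C\inf_x\big(T\|z-Bx\|^2+\|x\|^2\big)=CT\ip{(I+TBB^*)^{-1}z}{z},
\end{equation}
with $C$ independent of $J$ and $T$. The left side equals $\ip{K_Jz}{z}$ for a positive
finite-rank operator $K_J$ on $\mathcal R$.

Suppose that \eqref{top} fails. Then there are indices $n_l$ such that, with
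$Z_l=\sum_{i\ge n_l}\rho_i^2$, we have $\sum_{i\ge n_l}\|Pv_i\|^2>\eta Z_l$ and
$\rho_{n_l}^2/Z_l\to0$. Put
\[
\Gamma_J^l=Z_l^{-1}\sum Bx_i\otimes Bx_i,
\]
summing over the $i\ge n_l$ with $(j_i,\dots,j_{i+T-1})=J$. These positive operators have
trace at most $M$ and are supported on one separable subspace. Along a subsequence they
converge, for every word $J$, to positive trace-class operators $\Gamma_J$, in the duality
with compact operators. The sum $\Gamma=\sum_{|J|=T}\Gamma_J$ does not depend on $T$.
Since $\rho_{i+1}\le3\rho_i$, for fixed $T$ we have
\[
\sum_{|J|=T}\operatorname{tr}(\Gamma_J^lK_J)
=Z_l^{-1}\sum_{i\ge n_l}\sum_{t<T}\|Pv_{i+t}\|^2\ge T\eta-o(1).
\]
Let $l\to\infty$ and then apply \eqref{tikh}. We get
$\eta\le C\operatorname{tr}\big(\Gamma(I+TBB^*)^{-1}\big)$. The right side tends to $0$ as
$T\to\infty$, because $BB^*$ is injective on $\mathcal R$. This is a contradiction. \qed
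\end{proof}

As in \cite{LT,Liv,KS}, the examples in the next theorem prescribe a slow orbit first and
derive the constraints from it, with extra vectors added to secure \eqref{source}. Here
the constraints must also form finitely many subspaces and fit the given operator.

\begin{theorem}[The exact exponent]\label{T2}
Let $s=\mu\|A\|_e^2$.
\begin{itemize}
\item[\rm i.] Every instance satisfies $\|x_n-x^\dagger\|=O(n^{-\alpha})$ for all
$\alpha<\alpha_*(s)$.
\item[\rm ii.] Suppose that $\sigma_k^{1/k}\to1$, as is the case for every noncompact $A$.
Then for each $\alpha>\alpha_*(s)$ there is an instance in which no ties occur and
$\|x_n-x^\dagger\|\ge cn^{-\alpha}$ for some $c>0$ and all $n\ge1$. Its number of
subspaces depends on $\alpha$ and $s$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\kappa=2-s$. There are three claims.

\smallskip\noindent\textbf{Claim 1.} \emph{Part i holds.}

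If $(b_n)$ is bounded, Lemma \ref{basic}.iii suffices, so assume $b_n\to\infty$. Put
$r(b)=x_n$ for $b_n\le b<b_{n+1}$ and $r(b)=0$ for $0\le b<b_0$. Let $E(b)=\|r(b)\|^2$,
$\rho(b)=p(r(b))$ and
\[
\gamma=\liminf_{b\to\infty}\frac{-\log E(b)}{\log b}.
\]
By Lemma \ref{basic}.iii, $\gamma\ge\kappa_0$. For $0<\gamma'<\gamma$, the bounds
$E_n\le Cb_n^{-\gamma'}$ and $E_n\le Cb_n^2/n$ give $E_n^{2+\gamma'}\le Cn^{-\gamma'}$. So
it is enough to show that $\gamma$, if finite, is $s$-admissible.

Choose a sequence of pairs $(\varepsilon,T)$ with $\varepsilon\downarrow0$,
$T^\varepsilon\to\infty$ and $E(T)\ge T^{-\gamma-\varepsilon/2}$. Limits below are taken
along this sequence. Put
\[
W(b)=b^\gamma e^{-\varepsilon|\log(b/T)|},\qquad Z=\int_0^\infty WE\,\frac{db}b,\qquad
V=\frac1Z\int_0^\infty W\rho\,db .
\]
Then $Z$ is finite, and integration over $[T/2,T]$ gives $Z\ge cT^{-\varepsilon/2}$. Hence
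$\int_0^RW\,db/b=o(Z)$ for each fixed $R$. Since $bW'\le(\gamma+\varepsilon)W$, Fubini's
theorem gives
\begin{equation}\label{fub}
V\le\frac{\gamma+\varepsilon}Z\int_0^\infty W(a)\Big(\int_a^\infty\rho(b)\,db\Big)\frac{da}a .
\end{equation}
For $a\ge b_0$ the inner integral is at most $E(a)/\kappa_0$. So $V$ is bounded, and
splitting the integral at a large $R$ shows that $\int W\rho\,db/b=o(Z)$. Since $\rho$ is
bounded, Lemma \ref{ess} gives $(\kappa-2\eta)\int_a^\infty\rho\le E(a)+C\rho(a)$ for
$a\ge b_0$. Inserting this in \eqref{fub} and letting $\eta\to0$, we find
$\limsup V\le\gamma/\kappa$.

Now define
\[
k_\varepsilon(a)=\frac1Z\int_0^\infty W(b)\ip{r(ab)}{r(b)}\frac{db}b\qquad(a\ge0).
\]
Then $k_\varepsilon(0)=0$ and $k_\varepsilon(1)=1$. By Lemma \ref{basic}.ii,
$|\ip{r(ab)-r(a'b)}{r(b)}|\le(|a-a'|b+C)\rho(b)$. Thus
$|k_\varepsilon(a)-k_\varepsilon(a')|\le V|a-a'|+o(1)$, and a subsequence converges
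pointwise to a function $k$ with Lipschitz constant $\gamma/\kappa$.

Let $y(t)=W(e^t)^{1/2}r(e^t)$. The function $Z^{-1}\int\ip{y(t+u)}{y(t)}dt$ is even and
positive definite. By the Cauchy--Schwarz inequality it differs from
$e^{\gamma u/2}k_\varepsilon(e^u)$ by at most $e^{\varepsilon|u|/2}-1$. So
$e^{\gamma u/2}k(e^u)$ is even and positive definite, and $\gamma$ is $s$-admissible.

\smallskip
For part ii choose $\gamma>\gamma_*(s)$ with $\gamma/(2\gamma+4)<\alpha$, and take
$\phi,\theta$ from Lemma \ref{smooth}. Let $\delta>0$ be small. By the Fej\'er--Riesz
theorem there is a finitely supported real sequence whose shifts $y_m$ satisfy
$\ip{y_i}{y_j}=\phi((i-j)\delta)$. Put $r_m=e^{-\gamma m\delta/2}y_m$ for $m\ge0$. Then
$\ip{r_i}{r_j}=e^{-\gamma i\delta}k(e^{(j-i)\delta})$. Let $D_j$ be the mean of $D$ on
$[j\delta,(j+1)\delta]$ with respect to $e^udu$. We obtain
\begin{equation}\label{poly}
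\frac{\ip{r_i}{r_j-r_{j+1}}}{\ip{r_j}{r_j-r_{j+1}}}
=e^{(\gamma+1)(j-i)\delta}\,\frac{D_{j-i}}{D_0}.
\end{equation}
Only finitely many $D_j$ are nonzero, and $D_0,D_{-1}\to\gamma/2$ as $\delta\to0$. Both
constructions make the iterates follow the polygon $r_0,r_1,\dots$ closely.

\smallskip\noindent\textbf{Claim 2.} \emph{Part ii holds if $A$ is compact.}

Here $s=0$, and $D(u)=\gamma/2-au^2+O(|u|^3)$ with $a>0$. Hence
\[
D_j=\gamma/2-a\delta^2(j^2+j+\tfrac13)+O\big((|j|+1)^3\delta^3\big).
\]
Thus $\zeta:=D_{-1}/D_0=1+O(\delta^3)$. Together with Lemma \ref{smooth}, the expansion
gives $|D_j|\le D_0-c\min\{j^2\delta^2,1\}$ for $j\ne0,-1$ and small $\delta$. Also $D_j=0$
for $|j|>C/\delta$. So we can fix $\delta$ such that $\zeta<e^\delta$ and
\begin{equation}\label{margin}
\max_{j\ne0,-1}\frac{\zeta^j|D_j|}{D_0}<1,\qquad
\frac{\gamma\delta}{2\log\Lambda_0}<\alpha,\quad\text{where }
\Lambda_0=e^{(\gamma+2)\delta}\zeta^{-2}>1 .
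\end{equation}
For $t$ in a neighbourhood of $(0,1]$ in $(0,\infty)$ put
\[
\varrho(t)=\frac{\ip{tr_1}{r_0-tr_1}}{\ip{r_0}{r_0-tr_1}}\in(0,1),\qquad
\Psi(t)=\frac{\ip{r_0}{r_0-tr_1}^2}{\|r_0-tr_1\|^2}\log\frac1{\varrho(t)} .
\]
By \eqref{poly}, $\varrho(1)=\zeta e^{-(\gamma+1)\delta}$. The function $\Psi$ is analytic
and tends to infinity as $t\to0$. So there is an integer $l\ge1$ with
$|\Psi(t)-\Psi(1)|\ge c|t-1|^l$ near $1$.

We construct vertices $X_m$ and numbers $c_m$, starting from $X_0=r_0$ and a small
$c_0=\varepsilon$. Suppose that $X_m=t_0\cdots t_{m-1}r_m$ and $c_m$ are known. For $t_m$
near $1$, put $X_{m+1}=t_0\cdots t_mr_{m+1}$. Let $d_m=a_m(X_m-X_{m+1})$, with $a_m$
determined by $\ip{X_m}{d_m}=c_m$. The map $x\mapsto x-\ip{x}{d_m}d_m$ carries $X_m$ along
the segment to $X_{m+1}$ in exactly
\[
N_m=\frac{\log\varrho(t_m)}{\log(1-\|d_m\|^2)}=K_m\Psi(t_m)+O(1),\qquad
K_m=\frac{\|X_m\|^2}{c_m^2},
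\]
steps, provided that $N_m$ is an integer. For large $K_m$ the intermediate value theorem
gives such a $t_m$ with $|t_m-1|\le CK_m^{-1/l}$. Set
\[
c_{m+1}=(1+N_m^{-2})\ip{X_{m+1}}{d_m}=(1+N_m^{-2})\varrho(t_m)c_m .
\]
Then $K_{m+1}/K_m=\Lambda_0(1+O(K_m^{-1/l}))$. So for small $\varepsilon$ the construction
continues indefinitely and the errors are summable. As $\varepsilon\to0$, uniformly in the
indices,
\[
K_m\sim\varepsilon^{-2}\Lambda_0^m,\qquad t_0\cdots t_m\to1,\qquad
\frac{\ip{X_i}{d_j}}{c_i}\to\frac{\zeta^{j-i}D_{j-i}}{D_0}.
\]

Let $j\ne m$. The function $\ip{x}{d_m}-|\ip{x}{d_j}|$ is concave on $[X_m,X_{m+1}]$. By
\eqref{margin} it is at least $cc_m$ at both endpoints, with two exceptions. For $j=m-1$ at
$X_m$ it is positive, by the definition of $c_m$. For $j=m+1$ at $X_{m+1}$ it is at least
$-N_m^{-2}c_m$. The last step covers a fraction at least $c/N_m$ of the segment. So, for
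small $\varepsilon$, $d_m$ has the strictly largest score at each of these $N_m$ steps.

Divide the $d_j$ into classes according to $j$ modulo a large integer. By the finite
supports, each iterate is orthogonal to all but at most one vector of each class. Add
$d_{-1}=a_{-1}X_0$ as a separate class. It is orthogonal to all but finitely many iterates,
so it never has the largest score if $a_{-1}>0$ is small. Thus the prescribed steps are
those of \eqref{alg} from $x_0=X_0$.

It remains to check the hypotheses of Lemma \ref{embed}. We have
$\|d_m\|\le C\varepsilon\Lambda_0^{-m/2}$ for $m\ge-1$. Since $\sigma_k^{1/k}\to1$, this
gives $\sigma_k(B)\le C\varepsilon\Lambda_0^{-k/2}\le\sigma_{2k}(A)$ for all $k$, if
$\varepsilon$ is small. Suppose that $\sum z_md_m=0$ with $z\in\ell^2$. The supports of the
$X_m$ begin at distinct coordinates, so $|a_mz_m|$ is constant. As
$a_m\asymp(\zeta e^{-\delta})^m\to0$, we get $z=0$.

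On the $m$th segment $n=O(\Lambda_0^m)$ and $\|x_n\|\asymp e^{-\gamma m\delta/2}$, and
$n\ge c\Lambda_0^m$ if $m\ge1$. Now \eqref{margin} proves the claim.

\smallskip\noindent\textbf{Claim 3.} \emph{Part ii holds if $A$ is not compact.}

Here $0<s<2$. We use small parameters $\delta,\eta,\varepsilon$, chosen in this order.
The symbols $o(1)$ and $\sim$ refer to this order of limits and are uniform in all indices.

The spectral subspace of $AA^*$ for $[s-\varepsilon,s+\varepsilon]$ is
infinite-dimensional. Choose in it, inductively, orthonormal vectors $\psi_k$ whose images
$A^*\psi_k$ are orthogonal, and put $s_k=\|A^*\psi_k\|^2$. Use the normalized images as
coordinates in $H_1$, and let $|v|_*^2=\sum v(k)^2/s_k$. A finitely supported $v$ equals
$A^*\omega$ for a combination $\omega$ of the $\psi_k$ with the same support and with
$\|\omega\|=|v|_*$. Hence $d=v/|v|_*$ is an available vector. It produces the step
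$x\mapsto x-v$, with score $|v|_*$, whenever
\begin{equation}\label{legal}
\ip{x}{v}=|v|_*^2 .
\end{equation}

Place the $r_m$ on some of the coordinates, and reserve further coordinate vectors
$u_m,e_m,e_m'$ $(m\ge0)$ and $e_*$. Put
\[
c_m=\varepsilon e^{-(\gamma+1)m\delta},\quad h_m=\eta\|r_m\|,\quad R_m=r_m+h_mu_m,\quad
R_m^+=R_m+\frac{\kappa c_m^2}{h_m}u_m .
\]

\emph{Motion along an edge.} Let $g_m$ be the unit vector in the direction of
$R_m-R_{m+1}^+$. Put $P_m=\ip{R_m}{g_m}$ and $\varrho_m=\ip{R_{m+1}^+}{g_m}/P_m$. Then
$\varrho_m<1$, and $\varrho_m\sim1$ by \eqref{poly}. Choose an even integer $N=N_m$ such that
$\lambda=\varrho_m^{1/N}$ satisfies $1-\lambda\sim\kappa c_m^2/(2P_m^2)$. The iterates on
edge $m$ are
\[
x_m^i=R_m-(1-\lambda^i)P_mg_m+(-\lambda)^it_me_m,\qquad0\le i\le N .
\]
For every step between them, \eqref{legal} is the same equation
\[
(1-\lambda)P_m^2+(1+\lambda)t_m^2=(1-\lambda)^2P_m^2|g_m|_*^2+(1+\lambda)^2t_m^2|e_m|_*^2 .
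\]
It has a solution $t_m\sim\sqrt s\,c_m/2$. The steps then use alternately two vectors
\[
d_m^\pm=(1+o(1))\frac{\kappa c_m}{2P_m}\,g_m\pm(1+o(1))\sqrt s\,e_m .
\]
At $x_m^i$ the vector with sign $(-1)^i$ has score $q_m^i=\lambda^iq_m^0\sim c_m$.

\emph{Passage to the next edge.} For $m\ge1$ put $N=N_{m-1}$. We go from $X=x_{m-1}^N$ to
$X''=x_m^0$ through
\[
X'=R_m^+-a\frac{c_m^2}{h_m}u_m+\sqrt s\,c_m(\xi e_m'+\xi'e_m).
\]
We require \eqref{legal} for both steps, and we require the first step to have the score
\begin{equation}\label{trigger}
q_{m-1}^N+\tfrac13\big(q_{m-1}^{N-1}-q_{m-1}^N\big).
\end{equation}
After division by $c_m^2$, these are three equations of degree at most two in
$(a,\xi,\xi')$. Their coefficients differ by $o(1)$ from those of
\begin{gather*}
a+\tfrac s4=1,\qquad\tfrac14+\xi^2+\xi'^2=1,\\
\kappa-a+s\big(\xi^2+\xi'^2-\tfrac12\xi'\big)=\xi^2+\big(\xi'-\tfrac12\big)^2 .
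\end{gather*}
This system has the solution $(1-s/4,\sqrt3/2,0)$, at which its Jacobian determinant is
$\sqrt3(1-s/2)\ne0$. So the exact system has a solution within $o(1)$ of it. The two steps
have scores $\sim c_m$ and use the vectors
\begin{align*}
d_m^1&=\big(1-\tfrac s4\big)\tfrac{c_m}{h_m}u_m+\tfrac{\sqrt s}2\big(e_{m-1}-\sqrt3e_m'\big),\\
d_m^2&=\big(1-\tfrac{3s}4\big)\tfrac{c_m}{h_m}u_m+\tfrac{\sqrt s}2\big(\sqrt3e_m'-e_m\big),
\end{align*}
up to errors $o(1)$ in the coefficients of $(c_m/h_m)u_m$, $e_{m-1}$, $e_m'$ and $e_m$.

\emph{Comparison of scores.} By \eqref{poly} and Lemma \ref{smooth}, the score of any
$d_j^\pm$ at $R_i$ or $R_i^+$ is at most
\[
\Big(\frac{\kappa|D_{j-i}|}{2D_0}+o(1)\Big)c_i\le(1-\theta+o(1))c_i .
\]
We list upper bounds for the scores of the competing vectors, in units of $c_m$ and up to
$o(1)$.
\begin{itemize}
\item At $x_m^i$: $|1-s|$ for the vector $d_m^\pm$ of the wrong sign; $1-\theta$ for
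$d_j^\pm$ with $j\ne m$; $1-s/4$ for $d_m^1$; and $|1-3s/4|+s/4$ for $d_m^2$ and
$d_{m+1}^2$. All other competitors, except $d_{m+1}^1$, have score $0$.
\item At $X'$: $|1-s|$ for $d_m^1$; $1-\theta$ for every $d_j^\pm$; and $0$ for the other
competitors.
\end{itemize}
All these numbers are less than $1$. For the remaining competitor,
\[
\ip{x_m^i}{d_{m+1}^1}=z_i+(-1)^i\varpi q_m^i,\qquad0\le z_i\le z_N,\qquad\varpi=s/4+o(1),
\]
where now $N=N_m$. We may assume $0<\varpi<2/3$. By \eqref{trigger}, for $i<N$ this score is
at most $q_m^N+(\frac13+\varpi)(q_m^i-q_m^N)<q_m^i$, while for $i=N$ it exceeds $q_m^N$. So
the prescribed vector always has the strictly largest score.

Divide the vectors into classes according to their type ($+$, $-$, $1$ or $2$) and to $m$
modulo a large integer. Vectors of one class have disjoint supports, so the corresponding
$\omega$ are orthonormal. The support of each iterate meets at most one support in each
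class. Start from $x_0=x_0^0$. Add two one-element classes, given by $a_*x_0\pm e_*$
normalized in $|\cdot|_*$. Their span contains $x_0$. They are orthogonal to all but finitely
many iterates, so they are never selected if $a_*>0$ is small.

We have thus obtained an instance with the prescribed orbit. Since
$N_m\asymp e^{(\gamma+2)m\delta}$ and $\|x_m^i\|\asymp e^{-\gamma m\delta/2}$, it satisfies
$\|x_n\|\asymp n^{-\gamma/(2\gamma+4)}$. \qed
\end{proof}

\begin{corollary}\label{C1}
\begin{itemize}
\item[\rm i.] Every instance for $(A,\mu)$ has error $O(n^{-1/2})$ if and only if $A$ has
finite rank.
\item[\rm ii.] Every instance for $(A,\mu)$ has error $O(n^{-\alpha})$ for all $\alpha<1/2$
if and only if $\sigma_k^{1/k}\to0$.
\end{itemize}
For compact $A$, both equivalences remain true if only instances with $M=2$ are considered.
\end{corollary}
\begin{proof}
We have $\nu(n)\ge k$ exactly when $\log n\ge k-\log(\mu\sigma_k^2)$. So $\nu$ is bounded
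exactly when $A$ has finite rank, and $\nu(n)=o(\log n)$ exactly when $\sigma_k^{1/k}\to0$.
For compact $A$ apply Theorem \ref{T1}. For noncompact $A$ both conditions on $A$ fail, and
so do both rates, by Theorem \ref{T2}.ii and $\alpha_*\le4/11$. \qed
\end{proof}

\begin{corollary}\label{C2}
Suppose that $\sigma_k^{1/k}\to1$. The supremum of the $\alpha$ for which every instance has
error $O(n^{-\alpha})$ equals $\alpha_*(\mu\|A\|_e^2)$. If $A$ is compact, it equals
$\alpha_*(0)\in(0.305,4/11]$ for every admissible $\mu$. If $\mu\|A\|_e^2\ge1$, it equals
$\gamma/(2\gamma+4)$, where $\gamma>0$ solves
\[
\frac{2+\gamma}{1+\gamma}(1+\gamma)^{1/(2+\gamma)}=1+\frac{2-\mu\|A\|_e^2}\gamma .
\]
\end{corollary}
\begin{proof}
Combine Theorem \ref{T2} with Lemma \ref{values}. \qed
\end{proof}

\section*{Conclusions}
For subspace constraints and under \eqref{source}, the norm of $A$ fixes the admissible step
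sizes of the furthest-element method, while the tail of the singular values governs its
worst-case rate. The method matches the exponent of averaging exactly for operators whose
singular values decay faster than exponentially. The lower bounds apply to the general
method \eqref{hieu}, since the examples satisfy its hypotheses. The upper bounds are proved
only for the linear case \eqref{alg}. We have not evaluated $\alpha_*(s)$ in closed form for
$s<1$. When $\sigma_k^{1/k}$ tends neither to $0$ nor to $1$, we have shown only that the
exponent lies in $[\alpha_*(0),1/2)$.

\begin{thebibliography}{99}
\bibitem{BB} Borodin, P.A., Burusheva, L.Sh.: A convergence rate estimate for remotest
projections on three subspaces. Funct. Anal. Appl. 57, 164--168 (2023)
\bibitem{BK} Borodin, P.A., Kopeck\'a, E.: Alternating projections, remotest projections,
and greedy approximation. J. Approx. Theory 260, 105486 (2020)
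\bibitem{CEKB} Censor, Y., Elfving, T., Kopf, N., Bortfeld, T.: The multiple-sets split
feasibility problem and its applications for inverse problems. Inverse Problems 21,
2071--2084 (2005)
\bibitem{DT} DeVore, R.A., Temlyakov, V.N.: Some remarks on greedy algorithms. Adv. Comput.
Math. 5, 173--187 (1996)
\bibitem{FP} Fan, K., Pall, G.: Imbedding conditions for Hermitian and normal matrices.
Canad. J. Math. 9, 298--304 (1957)
\bibitem{Ger} G\'erard, P.: Microlocal defect measures. Comm. Partial Differential
Equations 16, 1761--1794 (1991)
\bibitem{He} He, Z.: The split equilibrium problem and its convergence algorithms.
J. Inequal. Appl. 2012, 162 (2012)
\bibitem{Hieu} Hieu, D.V.: Parallel extragradient-proximal methods for split equilibrium
problems. Math. Model. Anal. 21, 478--501 (2016)
\bibitem{KS} Klusowski, J.M., Siegel, J.W.: Sharp convergence rates for matching pursuit.
arXiv:2307.07679
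\bibitem{Liv} Livshits, E.D.: Lower bounds for the rate of convergence of greedy
algorithms. Izv. Math. 73, 1197--1215 (2009)
\bibitem{LT} Livshitz, E.D., Temlyakov, V.N.: Two lower estimates in greedy approximation.
Constr. Approx. 19, 509--523 (2003)
\bibitem{NT} Nelson, J.L., Temlyakov, V.N.: Greedy expansions in Hilbert spaces. Proc.
Steklov Inst. Math. 280, 227--239 (2013)
\bibitem{RZ} Reich, S., Zalas, R.: Polynomial estimates for the method of cyclic
projections in Hilbert spaces. arXiv:2205.13843
\bibitem{Sil} Sil'nichenko, A.V.: Rate of convergence of greedy algorithms. Math. Notes 76,
582--586 (2004)
\bibitem{Wil} Wilkinson, J.H.: Error analysis of direct methods of matrix inversion.
J. ACM 8, 281--330 (1961)
\end{thebibliography}
\end{document}
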